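\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rel}{\mathrel{\mathcal{R}}}

\begin{document}

\begin{abstract}
The Safe-visor architecture of Zhong, Lavaei, Cao, Zamani and Caccamo lets an unverified controller drive a stochastic system, under a supervisor that can overrule it in favor of a safety advisor. Its main theorem states that a specification given by a finite automaton is then violated over a horizon $H$ with probability at most $\eta$. This statement is false as printed: in a four-state example with an exact abstraction and a risk-free advisor, the probability is $1-(1-\eta)^H$. We derive three valid statements from one short backward induction. They assume that the advisor's certified risk at the initial state is at most $\eta$, and that the system and its abstraction satisfy the one-step coupling condition used in the original analysis. First, the bound $\eta$ holds for every unverified controller, and for both classes of specifications in the original theorem, once the supervisor's threshold is updated with a cap given by the advisor's value function. Second, it holds for the unchanged supervisor if its risk estimate is at most $\eta$ also when the advisor acts, which the original proof takes for granted. Third, without this hypothesis the unchanged supervisor guarantees the bound $1-(1-\eta)^H$, and no better one.
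\end{abstract}

\title[A Corrected Safety Guarantee for the Safe-visor Architecture]{A Short Proof of a Corrected Safety Guarantee for the Safe-visor Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.}
A controller obtained by learning, or supplied by a third party, may perform well and still come with no evidence of safety. The Safe-visor architecture of Zhong, Lavaei, Cao, Zamani and Caccamo~\cite{SV} is meant to make such controllers usable in stochastic systems with continuous state and input sets. A supervisor estimates the risk of each proposed input from the history of the run. If the estimate exceeds a tolerance $\eta$, the input of a precomputed safety advisor is applied instead.

The main result~\cite[Theorems 3.15 and 3.17]{SV} states that a specification given by a deterministic finite automaton (DFA) is then violated over the horizon $H$ with probability at most $\eta$. (We use the numbering of the arXiv version.) One theorem treats automata for good prefixes and the other treats automata for bad prefixes. Each proof unrolls a value function into nested sums and bounds them level by level. It then passes to the concrete system through a refinement theorem whose proof is left to~\cite{ZLZC}.

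Our aim is a simpler proof. However, \emph{both theorems are false as stated}, so we cannot prove them in that form. Their proofs end by asserting that the estimate is at most $\eta$ on every history, whereas the supervisor enforces this only when it accepts an input. We give a counterexample and then prove corrected statements. A single induction of a few lines covers both kinds of specification and works directly on the concrete system.

{\bf Related Works.}
The history-based supervisor was introduced for invariance properties in~\cite{ZZC}, extended to DFAs in~\cite{SV}, and carried over to stochastic games in~\cite{ZCZC}. The relations between a system and its abstraction come from~\cite{HSA}, and the robust dynamic programming behind the advisor comes from~\cite{HS,ZLZC}. We know of no earlier counterexample to, or correction of, the guarantee in~\cite{SV}.

Similar failures are known in other settings. Wang and Gros~\cite{WG} point out that noise can push the remaining probability of safety below its initial target. Heck et al.~\cite{Heck} show that shields which test actions locally need not bound the overall risk. They also show that a history-dependent shield which is optimistic about unvisited branches provides only a weak form of safety.

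The idea behind our correction is also known: keep a risk budget as an extra state, and distribute it among the successors so that its mean does not grow. It appears in the work of Huynh, Kogan and Frazzoli~\cite{HKF} and of Chow and Pavone~\cite{CP}, and it was applied to shielding in~\cite{HBG}. The closest result to ours is the soundness theorem of Hamel-De le Court et al.~\cite[Definition 7 and Theorem 1]{RS} for robust Markov decision processes, in which each successor's budget must cover an upper bound on its optimal risk. Lemma~\ref{lem} is this budget argument, adapted to approximate probabilistic relations. What we add is the observation that the supervisor of~\cite{SV} is a budget scheme with that constraint missing, together with the consequences below.

{\bf Contributions.}
We work with the systems and the two classes of specifications of~\cite{SV}. We assume the coupling condition on which its analysis rests (Assumption~\ref{as:coupling}), and that the advisor's certified risk at the initial state is at most $\eta$ (Assumption~\ref{as:init}). The second assumption is missing from the original statements and cannot be dropped. Under these assumptions we show the following.
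\begin{enumerate}
\item[(i)] After one change in the update of the supervisor's threshold, the risk is at most $\eta$ for every unverified controller (Theorem~\ref{thm:main}). Whenever the assertion made in the original proof is true, this change has no effect on the decisions taken while the system is related to its abstraction and the outcome is open (Remark~\ref{rem:agree}).
\item[(ii)] The unchanged supervisor has risk at most $\eta$ if that assertion is added as a hypothesis (Theorem~\ref{thm:cond}). This is a short proof of the statement that the argument in~\cite{SV} actually addresses.
\item[(iii)] Without that hypothesis, the worst-case risk of the unchanged supervisor is exactly $1-(1-\eta)^H$ (Proposition~\ref{prop:counter} and Theorem~\ref{thm:sharp}).
\end{enumerate}
The proofs use no lemma or theorem from~\cite{SV} or from the other works cited.

{\bf Organization.}
Section~\ref{sec:prob} sets up the two problems and a running example. Section~\ref{sec:design} describes the architecture and states the results. Section~\ref{sec:case} works out the example, and Section~\ref{sec:concl} concludes. The proofs of the three theorems are in Appendix~\ref{app}.

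\section{Problem Formulation}\label{sec:prob}

\subsection{Preliminaries and Notations}
We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$, and $\mathbf 1_F$ for the indicator of a set $F$. All maps, including controllers, are measurable. Statements about random variables hold almost surely. We fix a horizon $H\ge1$ and a tolerance $\eta\in[0,1)$.

\subsection{General Markov Decision Processes}
The system is a general Markov decision process (gMDP) $\mathfrak D=(X,U,x_0,T,Y,h)$. Here $X$, $U$ and $Y$ are Borel subsets of Euclidean spaces. The state starts at $x(0)=x_0$, the state $x(k+1)$ is drawn from the kernel $T(\cdot\mid x(k),u(k))$, and the output is $h(x(k))\in Y$.

\begin{example}[Running Example]\label{ex}
Let $0<\eta<1$ and $H\ge2$. The states are four real numbers, named \textsf{idle}, \textsf{doomed}, \textsf{crash} and \textsf{goal}. We take $x_0=\textsf{idle}$, $U=\{0,1,2\}$, and $h$ the identity. From \textsf{idle},
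\begin{itemize}
\item input $0$ leads to \textsf{goal};
\item input $1$ leads to \textsf{doomed} with probability $\eta$, and to \textsf{idle} otherwise;
\item input $2$ leads to \textsf{crash} with probability $\eta$, and to \textsf{goal} otherwise.
\end{itemize}
Under every input, \textsf{doomed} leads to \textsf{crash}, while \textsf{crash} and \textsf{goal} are absorbing.
\end{example}

\subsection{Deterministic Finite Automata}
A specification is given by a DFA $\mathcal A=(Q,q_0,\Pi,\tau,F)$ and a labelling function $L:Y\to\Pi$. The automaton reads the labels of the outputs:
\[
q(0)=\tau\big(q_0,L(h(x_0))\big),\qquad q(k+1)=\tau\big(q(k),L(h(x(k+1)))\big).
\]
It accepts either all good prefixes or all bad prefixes of the specification. An extension of a good (bad) prefix is again good (bad), so a run that enters $F$ stays in $F$. As in~\cite{SV}, we exclude the trivial case $q(0)\in F$.

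\subsection{Problem Formulation}
The two problems of~\cite{SV} are the following.

\begin{problem}[Robust Satisfaction]\label{p:rs}
If $\mathcal A$ accepts the good prefixes, ensure that $\PP\{q(H)\in F\}\ge1-\eta$.
\end{problem}

\begin{problem}[Worst-case Violation]\label{p:wcv}
If $\mathcal A$ accepts the bad prefixes, ensure that $\PP\{q(H)\in F\}\le\eta$.
\end{problem}

Put $g=\mathbf 1_F$ in Problem~\ref{p:rs} and $g=1-\mathbf 1_F$ in Problem~\ref{p:wcv}. Both problems then ask that the \emph{risk} $1-\E[g(q(H))]$ be at most $\eta$. Every result below applies to both.

\addtocounter{example}{-1}
\begin{example}[continued]
We use a two-state DFA. For Problem~\ref{p:rs} it enters $F$ at the first visit to \textsf{goal}. For Problem~\ref{p:wcv} it enters $F$ at the first visit to \textsf{crash}.
\end{example}

\section{Design of Safe-visor Architecture}\label{sec:design}

\subsection{Approximate Probabilistic Relations}
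The architecture runs a finite gMDP $\widehat{\mathfrak D}=(\hat X,\hat U,\hat x_0,\hat T,Y,\hat h)$ alongside $\mathfrak D$. The two are linked by an $(\epsilon,\delta)$-approximate probabilistic relation with $\delta<1$~\cite[Definition 3.2]{SV}. This provides a measurable relation $\mathcal R\subseteq X\times\hat X$ with $x_0\Rel\hat x_0$, such that $x\Rel\hat x$ implies $\|h(x)-\hat h(\hat x)\|\le\epsilon$. It also provides an interface $\nu$, which turns an abstract input into a concrete one. Our $\hat U$ is the set of admissible abstract inputs, called $\hat U'$ in~\cite{SV}.

At time $k$ the architecture feeds $u(k)$ to $\mathfrak D$ and $\hat u(k)$ to $\widehat{\mathfrak D}$. Let $\mathcal F_k$ be the $\sigma$-algebra of the whole history up to time $k$, including these two inputs, and put $s_k=(\hat x(k),q(k))$. We call the time $k$ \emph{active} if
\[
k<H,\qquad q(k)\notin F,\qquad x(j)\Rel\hat x(j)\ \text{ for all } j\le k.
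\]
Time $0$ is active, and every time before an active time is active.

\begin{assumption}[Coupling]\label{as:coupling}
At every active time $k$, the law of $\hat x(k+1)$ given $\mathcal F_k$ is $\hat T(\cdot\mid\hat x(k),\hat u(k))$, and for all $\hat x'\in\hat X$,
\begin{equation}\label{eq:coupling}
\PP\big\{\hat x(k+1)=\hat x',\ x(k+1)\Rel\hat x'\ \big|\ \mathcal F_k\big\}\ \ge\ (1-\delta)\,\hat T(\hat x'\mid\hat x(k),\hat u(k)).
\end{equation}
\end{assumption}

For inputs produced by the interface, this is~\cite[Assumption 3.7]{SV}. For an input $u_{uc}(k)$ proposed by the unverified controller, let $U_f$ be the set of abstract inputs that are coupled with it in this way. The supervisors below accept $u_{uc}(k)$ only together with some $\hat u^*\in U_f$. The rule that selects $\hat u^*$ is arbitrary, and the unverified controller may be randomized and may depend on the history.

In~\cite{SV}, the set $U_f$ is defined by the sum of~\eqref{eq:coupling} over $\hat x'$, although the refinement theorems applied in the proof rest on~\eqref{eq:coupling} itself. The two conditions agree when $\delta=0$. Remark~\ref{rem:weak} adapts our main theorem to the weaker one.

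\subsection{Safety Advisor}
Put
\[
Q'_\epsilon(\hat x',q)=\big\{\tau(q,L(h(x))):\ x\in X,\ \|h(x)-\hat h(\hat x')\|\le\epsilon\big\}.
\]
As in~\cite{SV}, these sets are taken to be nonempty. If $x(k+1)\Rel\hat x(k+1)$, then $q(k+1)\in Q'_\epsilon(\hat x(k+1),q(k))$. For $s=(\hat x,q)$, $\hat u\in\hat U$ and $\psi:\hat X\times Q\to\mathbb R$, define the monotone operator
\begin{equation}\label{eq:B}
B_{s,\hat u}\,\psi=(1-\delta)\sum_{\hat x'\in\hat X}\hat T(\hat x'\mid\hat x,\hat u)\min_{q'\in Q'_\epsilon(\hat x',q)}\psi(\hat x',q').
\end{equation}
We write $B_k=B_{s_k,\hat u(k)}$ for the operator of the input actually used at time $k$. The advisor's value functions $W_k:\hat X\times Q\to[0,1]$ are
\begin{equation}\label{eq:W}
W_k(\hat x,q)=
\begin{cases}
g(q)&\text{if } q\in F\text{ or }k=H,\\
\max_{\hat u\in\hat U}B_{(\hat x,q),\hat u}\,W_{k+1}&\text{otherwise.}
\end{cases}
\end{equation}
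In the notation of~\cite{SV}, $W_k$ is $\bar V^*_{H-k}$ for Problem~\ref{p:rs} and $1-\underline V_{*,H-k}$ for Problem~\ref{p:wcv}. The advisor chooses a maximizer $\hat u(k)$ in~\eqref{eq:W} and applies $u(k)=\nu(x(k),\hat x(k),\hat u(k))$. Hence $B_kW_{k+1}=W_k(s_k)$ whenever the advisor acts at an active time.

\begin{assumption}[Initial Feasibility]\label{as:init}
$W_0(s_0)\ge1-\eta$.
\end{assumption}

This assumption cannot be dropped. If Example~\ref{ex} is started in \textsf{doomed}, every controller has risk $1$.

\subsection{Design of Supervisor}

{\bf The Original Supervisor.}
Define
\[
C_k=\begin{cases}
\{\hat x':Q'_\epsilon(\hat x',q(k))\not\subseteq F\}&\text{in Problem~\ref{p:rs}},\\
\{\hat x':Q'_\epsilon(\hat x',q(k))\cap F=\emptyset\}&\text{in Problem~\ref{p:wcv}}.
\end{cases}
\]
Let $a_k=(1-\delta)\hat T(C_k\mid\hat x(k),\hat u(k))$. Let $b_k=1-\delta-a_k$ in Problem~\ref{p:rs} and $b_k=0$ in Problem~\ref{p:wcv}. Finally, put
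\begin{equation}\label{eq:PD}
P_k=\prod_{j<k}a_j,\qquad D_k=\sum_{j<k}P_jb_j.
\end{equation}
Since $a_j+b_j\le1$, we have $D_k+P_k\le1$.

\begin{definition}[Original Supervisor~{\cite[Definitions 3.14 and 3.16]{SV}}]\label{def:old}
The input $u_{uc}(k)$ is accepted, with $\hat u(k)=\hat u^*$, if $U_f\neq\emptyset$ and
\[
\mathcal E_{pv}(k):=1-D_k-P_kJ\le\eta,\qquad\text{where } J=B_{s_k,\hat u^*}W_{k+1}.
\]
Otherwise the advisor acts.
\end{definition}

For Problem~\ref{p:wcv} this is the estimate of~\cite{SV}.\footnote{In the two printed definitions, the automaton state inside the sum over successors is evaluated at $\hat x(k)$. In the proofs of~\cite{SV} it is evaluated at the successor, and we follow the proofs. Section~\ref{sec:case} refutes the guarantee under both readings.} For Problem~\ref{p:rs} the estimate of~\cite{SV} is $P_k(1-\delta-J)+\delta\sum_{j\le k}P_j$. This is the same number, because $D_k=1-P_k-\delta\sum_{j<k}P_j$ by telescoping.

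\begin{proposition}\label{prop:counter}
For each of the two problems, each $0<\eta<1$ and each $H\ge2$, there is an instance satisfying Assumptions~\ref{as:coupling} and~\ref{as:init} in which the original supervisor has risk $1-(1-\eta)^H>\eta$.
\end{proposition}

The instance is Example~\ref{ex}, and the computation is in Section~\ref{sec:case}. The next two theorems say what remains true of this supervisor.

\begin{theorem}\label{thm:cond}
Use the original supervisor under Assumption~\ref{as:coupling}. Suppose that
\begin{equation}\label{eq:A}
1-D_k-P_k\,B_kW_{k+1}\le\eta\quad\text{at every active time }k,
\end{equation}
including the times at which the advisor acts. Then the risk is at most $\eta$.
\end{theorem}

Inequality~\eqref{eq:A} is what~\cite[Appendix A]{SV} asserts for all history paths.

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{as:coupling} and~\ref{as:init}, the original supervisor has risk at most $1-(1-\eta)^H$ for every unverified controller.
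\end{theorem}

To locate the defect, we rewrite the test. Let $\phi_\lambda(\hat x,q)$ equal $g(q)$ if $q\in F$, and $\lambda$ otherwise. For $\lambda\in[0,1]$, the definition of $C_k$ gives $B_k\phi_\lambda=b_k+a_k\lambda$. Put
\[
t_k=\inf\{\lambda\ge0:\ D_k+P_k\lambda\ge1-\eta\},\qquad\inf\emptyset=\infty.
\]
Then $t_0=1-\eta$, and the original test reads $J\ge t_k$. Since $D_{k+1}+P_{k+1}\lambda=D_k+P_k(b_k+a_k\lambda)$, we have
\begin{equation}\label{eq:t}
\lambda\ge t_{k+1}\iff B_k\phi_\lambda\ge t_k\qquad\text{for }\lambda\in[0,1].
\end{equation}
So the supervisor owes a probability of success $t_k$, and it passes the same debt $t_{k+1}$ to every successor outside $F$. It does so even for a successor $s'$ with $W_{k+1}(s')<t_{k+1}$, from which the advisor cannot guarantee that much.

{\bf The Corrected Supervisor.}
The correction replaces $\phi_\lambda$ in~\eqref{eq:t} by $\phi_\lambda\wedge W_{k+1}$.

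\begin{definition}[Corrected Supervisor]\label{def:new}
Put $p_0=1-\eta$. At each active time $k$:
\begin{enumerate}
\item[(i)] Accept $u_{uc}(k)$, with $\hat u(k)=\hat u^*$, if $U_f\ne\emptyset$ and $B_{s_k,\hat u^*}W_{k+1}\ge p_k$. Otherwise let the advisor act.
\item[(ii)] Let $\lambda_k$ be the least $\lambda\in[0,1]$ with $B_k(\phi_\lambda\wedge W_{k+1})\ge p_k$. After the transition, put $p_{k+1}=(\phi_{\lambda_k}\wedge W_{k+1})(s_{k+1})$.
\end{enumerate}
At times that are not active, any inputs may be used.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{as:coupling} and~\ref{as:init}, the corrected supervisor is well defined and has risk at most $\eta$ for every unverified controller. That is, $\PP\{q(H)\in F\}\ge1-\eta$ in Problem~\ref{p:rs}, and $\PP\{q(H)\in F\}\le\eta$ in Problem~\ref{p:wcv}.
\end{theorem}

The proof, in Appendix~\ref{app}, needs only~\eqref{eq:coupling}--\eqref{eq:W}. As for the cost at runtime, the map $\lambda\mapsto B_k(\phi_\lambda\wedge W_{k+1})$ is piecewise linear. Its breakpoints are among the values $\min_{q'\in Q'_\epsilon(\hat x',q(k))}W_{k+1}(\hat x',q')$, which can be sorted offline. Step~(ii) therefore takes $O(|\hat X|)$ operations.

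\begin{remark}[Agreement of the Two Supervisors]\label{rem:agree}
Call $s'=(\hat x',q')$ a possible successor at time $k$ if $\hat T(\hat x'\mid\hat x(k),\hat u(k))>0$ and $q'\in Q'_\epsilon(\hat x',q(k))$. Suppose that $k+1$ is active, that $p_k=t_k$, and that $W_{k+1}(s')\ge t_{k+1}$ for all possible successors with $q'\notin F$. Since $s_{k+1}$ is one of them, $t_{k+1}\le1$. For $0\le\lambda\le t_{k+1}$, we have $\phi_\lambda\wedge W_{k+1}=\phi_\lambda$ at every possible successor. Hence~\eqref{eq:t} gives $\lambda_k=t_{k+1}$, and so $p_{k+1}=t_{k+1}$.

The condition $W_{k+1}(s')\ge t_{k+1}$ says that some input has estimate at most $\eta$ after the history is extended by $s'$. It therefore holds whenever the assertion of~\cite{SV} about all history paths is true. In that case the two supervisors, with the same choices of $\hat u^*$, take the same decisions at all active times.
\end{remark}

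\section{Case Study}\label{sec:case}
We now prove Proposition~\ref{prop:counter}. Let the system of Example~\ref{ex} be its own abstraction, driven by the same noise, with $\epsilon=\delta=0$ and $\mathcal R$ the equality relation. At \textsf{idle} the three inputs have different successor laws, so $U_f=\{u_{uc}(k)\}$. In both problems, for $k<H$ and $q\notin F$,
\[
W_k(\textsf{idle},q)=1,\qquad W_k(\textsf{doomed},q)=0.
\]
Thus both assumptions hold, and the advisor alone has risk $0$. The unverified controller proposes input $1$ at times $0,\dots,H-2$ and input $2$ at time $H-1$.

{\bf Original supervisor.}
Under input $1$, neither successor of \textsf{idle} moves the automaton into $F$. Hence $a_j=1$ and $b_j=0$, so that $P_k=1$ and $D_k=0$ as long as the state is \textsf{idle}. Each proposal made in \textsf{idle} has $J=1-\eta$, so $\mathcal E_{pv}(k)=\eta$ and the proposal is accepted. The specification is met exactly when all $H$ random transitions are favorable, which has probability $(1-\eta)^H$. This proves the proposition. Note that~\eqref{eq:A} fails on arrival in \textsf{doomed}, where the estimate of every input is $1$.

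Under the literal reading mentioned in the footnote, the estimates at \textsf{idle} for $k\le H-2$ are unchanged. The risk is then at least $1-(1-\eta)^{H-1}$, which exceeds $\eta$ for $H\ge3$.

{\bf Corrected supervisor.}
The first proposal is accepted. Step~(ii) requires $(1-\eta)\lambda\ge1-\eta$, so $\lambda_0=1$. If the state is still \textsf{idle}, then $p_1=1$ and the next proposal is rejected. The advisor then meets the specification with certainty, so the risk is exactly $\eta$.

For $\eta=0.1$ and $H=8$, the risks of the two supervisors are about $0.57$ and exactly $0.1$. The example concerns the general guarantee, and it does not contradict the simulations reported in~\cite{SV} for other systems.

\section{Conclusion}\label{sec:concl}
The supervisor of~\cite{SV} can spend the same tolerance $\eta$ at every step, because it ignores the risk incurred on branches that were not taken. Under the coupling and initial feasibility assumptions, its worst-case risk is $1-(1-\eta)^H$. Under the same assumptions, capping each successor's threshold by the advisor's value restores the bound $\eta$ for both classes of specifications. We have not treated the extension to games in~\cite{ZCZC}, whose test reduces to Definition~\ref{def:old} when the adversary has a single input.

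\begin{thebibliography}{12}

\bibitem{SV}
B.~Zhong, A.~Lavaei, H.~Cao, M.~Zamani, M.~Caccamo, Safe-visor architecture for sandboxing (AI-based) unverified controllers in stochastic cyber-physical systems, Nonlinear Analysis: Hybrid Systems 43 (2021) 101110. arXiv:2102.05490.

\bibitem{ZLZC}
B.~Zhong, A.~Lavaei, M.~Zamani, M.~Caccamo, Automata-based controller synthesis for discrete-time stochastic systems: a stochastic game framework via approximate probabilistic relations, arXiv:2104.11803 (2021).

\bibitem{ZZC}
B.~Zhong, M.~Zamani, M.~Caccamo, Sandboxing controllers for stochastic cyber-physical systems, in: Formal Modeling and Analysis of Timed Systems, Springer, 2019, pp. 247--264. arXiv:2109.11264.

\bibitem{ZCZC}
B.~Zhong, H.~Cao, M.~Zamani, M.~Caccamo, Sandboxing (AI-based) unverified controllers in stochastic games: an abstraction-based approach with Safe-visor architecture, arXiv:2203.14924 (2022).

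\bibitem{HSA}
S.~Haesaert, S.~Soudjani, A.~Abate, Verification of general Markov decision processes by approximate similarity relations and policy refinement, SIAM Journal on Control and Optimization 55~(4) (2017) 2333--2367.

\bibitem{HS}
S.~Haesaert, S.~Soudjani, Robust dynamic programming for temporal logic control of stochastic systems, IEEE Transactions on Automatic Control 66~(6) (2021).

\bibitem{WG}
K.~Wang, S.~Gros, Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints, arXiv:2110.04570 (2021).

\bibitem{Heck}
L.~Heck, F.~Mac\'ak, R.~Andriushchenko, M.~\v{C}e\v{s}ka, S.~Junges, Shields to guarantee probabilistic safety in MDPs, arXiv:2605.10888 (2026).

\bibitem{HKF}
V.~A. Huynh, L.~Kogan, E.~Frazzoli, A martingale approach and time-consistent sampling-based algorithms for risk management in stochastic optimal control, arXiv:1312.7602 (2013).

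\bibitem{CP}
Y.~Chow, M.~Pavone, A time consistent formulation of risk constrained stochastic optimal control, arXiv:1503.07461 (2015).

\bibitem{HBG}
E.~Hamel-De le Court, F.~Belardinelli, A.~W. Goodall, Probabilistic shielding for safe reinforcement learning, arXiv:2503.07671 (2025).

\bibitem{RS}
E.~Hamel-De le Court, T.~Badings, A.~Abate, F.~Belardinelli, F.~Fabiano, Robust shielding for safe reinforcement learning, arXiv:2606.00270 (2026).

\end{thebibliography}

\appendix
\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:cond} and~\ref{thm:sharp}}\label{app}

All three theorems follow from one lemma, which holds for any way of choosing the inputs.

\begin{lemma}\label{lem}
Let Assumption~\ref{as:coupling} hold and let $p_0\in\mathbb R$. At each active time $k$, let $\psi_k:\hat X\times Q\to\mathbb R$ be an $\mathcal F_k$-measurable function, and put $p_{k+1}=\psi_k(s_{k+1})$. Suppose that at each active time
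\begin{enumerate}
\item[(a)] $B_k\psi_k\ge p_k$;
\item[(b)] $\psi_k(\hat x,q)\le g(q)$ whenever $q\in F$ or $k=H-1$.
\end{enumerate}
Then $\E[g(q(H))]\ge p_0$.
\end{lemma}

\begin{proof}
Let $S_k=\E[g(q(H))\mid\mathcal F_k]\ge0$. We show by backward induction that $S_k\ge p_k$ at active times. The case $k=0$ gives the lemma.

Let $k$ be active, and put $m(\hat x')=\min_{q'\in Q'_\epsilon(\hat x',q(k))}\psi_k(\hat x',q')$. On the event $x(k+1)\Rel\hat x(k+1)$ we have
\[
S_{k+1}\ge\psi_k(s_{k+1})\ge m(\hat x(k+1)).
\]
If $k+1$ is active, the first inequality is the induction hypothesis. If not, then $q(k+1)\in F$ or $k+1=H$, so $S_{k+1}=g(q(k+1))$ and (b) applies. Since $S_{k+1}\ge0$ everywhere, \eqref{eq:coupling} and (a) give
\[
S_k=\E[S_{k+1}\mid\mathcal F_k]\ge(1-\delta)\sum_{\hat x'}\hat T(\hat x'\mid\hat x(k),\hat u(k))\,m(\hat x')^+\ge B_k\psi_k\ge p_k.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
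We show that $p_k\le W_k(s_k)$ at active times. For $k=0$ this is Assumption~\ref{as:init}. If it holds at time $k$, then $B_kW_{k+1}\ge p_k$: by the test if $u_{uc}(k)$ is accepted, and by $B_kW_{k+1}=W_k(s_k)$ if the advisor acts. As $\phi_1\wedge W_{k+1}=W_{k+1}$, the value $\lambda=1$ is admissible in step~(ii), and a least admissible value $\lambda_k$ exists by continuity.

The function $\psi_k=\phi_{\lambda_k}\wedge W_{k+1}$ satisfies (a) by construction. The bound $\psi_k\le W_{k+1}$ gives both (b) and $p_{k+1}\le W_{k+1}(s_{k+1})$. Lemma~\ref{lem} now yields $\E[g(q(H))]\ge1-\eta$.
\end{proof}

\begin{remark}[The Weaker Definition of $U_f$]\label{rem:weak}
Suppose that for accepted inputs, \eqref{eq:coupling} is weakened to $\PP\{x(k+1)\Rel\hat x(k+1)\mid\mathcal F_k\}\ge1-\delta$, as in the printed definition of $U_f$. Theorem~\ref{thm:main} still holds if $B$ is replaced by $\tilde B\psi=(1-\delta)^{-1}B\psi-\delta$ in the test of step~(i), and in step~(ii) after an acceptance.

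Indeed, $\psi_k$ takes values in $[0,1]$. In the proof of the lemma we therefore have $S_{k+1}\ge m(\hat x(k+1))$ if the relation holds at time $k+1$, and $S_{k+1}\ge0\ge m(\hat x(k+1))-1$ if it fails. Taking conditional expectations gives $S_k\ge\tilde B_k\psi_k\ge p_k$ at accepted steps. The rest of both proofs is unchanged.
\end{remark}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cond}]
At an active time, \eqref{eq:A} and $W_{k+1}\le\phi_1$ give $t_k\le B_kW_{k+1}\le B_k\phi_1$. By~\eqref{eq:t}, it follows that $t_{k+1}\le1$, and then that $B_k\phi_{t_{k+1}}\ge t_k$. Take $p_0=1-\eta$, $\psi_k=\phi_{t_{k+1}}$ for $k<H-1$, and $\psi_{H-1}=W_H$. Then $p_k=t_k$ at active times, (a) and (b) hold, and Lemma~\ref{lem} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
Put $\theta=1-\eta$ and $J_k=B_kW_{k+1}$. Let $r_k=D_k/P_k$ if $P_k>0$, and $r_k=0$ otherwise. In Problem~\ref{p:wcv} we have $r_k=0$ for all $k$. In Problem~\ref{p:rs} we have $P_k>0$ at active times, because for each $j<k$ the state $\hat x(j+1)$ lies in $C_j$ and has positive probability under $\hat T(\cdot\mid\hat x(j),\hat u(j))$. In both problems, at an active time $k$,
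\begin{equation}\label{eq:r}
a_kr_{k+1}\le b_k+r_k,\qquad J_k+r_k\ge\theta\,(W_k(s_k)+r_k).
\end{equation}
The first inequality follows from~\eqref{eq:PD}. The second is clear if the advisor acts, since then $J_k=W_k(s_k)$. If the proposal is accepted, then $P_k>0$ and $D_k+P_kJ_k\ge\theta\ge\theta(D_k+P_k)$. Dividing by $P_k$ and using $W_k\le1$ gives the second inequality in this case too.

Take $p_0=\theta^H$. With $c=\theta^{H-k-1}$, let
\[
\psi_k(\hat x,q)=\begin{cases}
g(q)&\text{if }q\in F,\\
c\,W_{k+1}(\hat x,q)-(1-c)\,r_{k+1}&\text{otherwise.}
\end{cases}
\]
Condition (b) holds, since $c=1$ for $k=H-1$. To check (a), compare the minima of $\psi_k$ and $W_{k+1}$ in~\eqref{eq:B}. For $\hat x'\in C_k$, use the bound $\psi_k\ge cW_{k+1}-(1-c)r_{k+1}$. For $\hat x'\notin C_k$, both minima equal $1$ in Problem~\ref{p:rs}, and both equal $0$ in Problem~\ref{p:wcv}. With the first inequality of~\eqref{eq:r}, this gives
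\[
B_k\psi_k\ge cJ_k+(1-c)(b_k-a_kr_{k+1})\ge c\,(J_k+r_k)-r_k.
\]
For $k\ge1$, the second inequality of~\eqref{eq:r} bounds the right-hand side from below by $c\theta\,W_k(s_k)-(1-c\theta)r_k=p_k$. For $k=0$, we have $r_0=0$, and $J_0\ge\theta$ by the test or by Assumption~\ref{as:init}, so the right-hand side is at least $\theta^H=p_0$. Lemma~\ref{lem} gives $\E[g(q(H))]\ge(1-\eta)^H$.
\end{proof}

\end{document}
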